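\documentclass[a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\Dom}{Dom}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\F{{\mathfrak f}}
\def\dd{{\mathfrak d}}
\def\Bow{{\mathcal B}}
\def\eps{\varepsilon}

\begin{document}
\frenchspacing

\title[A universal dry-friction damper]
{Asymptotic control theory for conservative systems: a universal dry-friction damper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the damping of a linear conservative system with pure point spectrum by a bounded load, when only the velocity at the load is measured. We give one explicit control law which uses no model of the system. It is dry friction against a ``bow'' that replays a recorded piece of the velocity with decreasing amplitude. Suppose that the system is exactly observable and that all small loads are admissible. Then the law brings large multiples of any state in the domain of the generator into a fixed ball in asymptotically minimum time. This time is given by the Minkowski functional of the limit shape of the reachable sets. The result covers inhomogeneous strings, membranes under the geometric control condition, and oscillators with arbitrary resonances. For any system of our class and any state at which the functional is finite, the law with an accuracy parameter $\eps$ asymptotically removes all but $O(\eps)$ of the energy within $1+O(\eps)$ times the value of the functional. In this generality no deterministic law can do without such a parameter.
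\end{abstract}

\maketitle

\section{Introduction}

A bounded force needs a long time to damp a large oscillation. Over a long time the reachable sets of a linear system approach a limit shape~\cite{GO}, and one can hope to read off from this shape both the minimum time and a control that nearly attains it. Fedorov and Ovseevich did so for finitely many non-resonant oscillators~\cite{FO1}. Their feedback uses the frequencies, the whole state, and the solution of a convex problem at every instant. They then treated a homogeneous closed string loaded at one point~\cite{FO2}. There the answer is much simpler: ordinary dry friction $u=-\sign v$, where $v$ is the velocity of the loaded point, is asymptotically optimal. It needs one sensor and no model.

The analysis of the closed string rests on the periodicity of its free motion. Lokutsievskiy and Ovseevich~\cite[\S1.1]{LO}, who continued it, ask whether the success of the asymptotic approach is a piece of luck or extends to much more general systems. For the problem of removing the energy we show that it extends. Moreover, one sensor and no model are still enough, provided that the friction acts against a suitably moving support.

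\subsection{Problem statement}

We consider systems of the form
\begin{equation}\label{system}
 \dot\F=A\F+Bu,\qquad v=B^*\F,\qquad u(t)\in K.
\end{equation}
Here $A$ is a skew-adjoint operator with pure point spectrum, and $K$ is a bounded, closed, convex and symmetric set of loads. The operator $B$ may be unbounded, so that point loads are allowed. The precise definition is in Section~\ref{sec:systems}. The initial state is $\F_0=\lambda\phi$, where $\|\phi\|=1$ and $\lambda\to\infty$. The controller knows $K$ and sees $v$. It knows neither $A$ nor $B$ nor $\F_0$. We compare it with the best control available to someone who knows all three.

The limit shape has the support function and the Minkowski functional
\begin{equation}\label{rho0}
 H(\xi)=\lim_{T\to\infty}\frac1T\int_0^T\sup_{u\in K}\langle u,B^*e^{tA}\xi\rangle\,dt,
 \qquad
 \rho(\phi)=\sup_{H(\xi)\le1}\langle\phi,\xi\rangle .
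\end{equation}

Our control law $\Bow_\eps$, $0\le\eps<1$, first listens to the free motion until it hears a piece that nearly repeats itself. It then applies dry friction against a bow, whose velocity is this piece played in a loop. The volume is turned down by one step after each loop in which the friction has produced little heat. At zero volume the law is ordinary dry friction. We prove the following.
\begin{enumerate}
\item Let the system be exactly observable, let $K$ be a neighborhood of zero, and let $\phi\in\Dom A$. Then the minimum time to rest is $(1+o(1))\lambda\rho(\phi)$. The parameter-free law $\Bow_0$ brings the system into a fixed ball in time $(1+o(1))\lambda\rho(\phi)$, and no control does this asymptotically faster. This is our main result (Theorem~\ref{main}).
\item For any system of our class and any $\phi$ with $\rho(\phi)<\infty$, the law $\Bow_\eps$ with small $\eps>0$ leaves a fraction $O(\eps)$ of the energy at time $(1+O(\eps))\lambda\rho(\phi)$, once $\lambda$ is large (Theorem~\ref{general}). The constant $\rho(\phi)$ cannot be lowered by any control (Theorem~\ref{lower}).
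\item No single deterministic law that sees only $v$ achieves the second statement, for all systems, with $o(1)$ in place of $O(\eps)$ (Theorem~\ref{impossible}).
\end{enumerate}
Ordinary dry friction cannot replace the bow. Already for two oscillators, every asymptotically optimal control may have to supply energy to the system during $2/9$ of the time (Corollary~\ref{pump}).

Rigid displacements carry no energy and are not a part of our state. Thus we generalize the ``stop moving'' problem of~\cite{FO2}, and not the problem with prescribed position solved in~\cite{LO}.

There is a large literature on related problems in which the time is not compared with the minimum one. We mention the bounded controls of Chernousko~\cite{Ch}, stabilization by saturated feedback~\cite{Sl}, strings with set-valued boundary damping~\cite{CMM}, and adaptive control without identification~\cite{LT}. For stopping times under friction distributed along a string see~\cite{Ha}. Replaying a recorded period is the basic idea of repetitive control~\cite{HYON}. Advancing a reference only as fast as the constraints permit is the idea of reference governors~\cite{GCK}. Our count of loops by means of a quadratic function is akin to the proof of the perceptron convergence theorem~\cite{No}. A quadratic analog of the large-time limit of Section~\ref{sec:shape} is studied in~\cite{HPT}.

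\subsection{Structure}

Section~\ref{sec:systems} defines the class of systems. In Sections~\ref{sec:support} and~\ref{sec:shape} we study the reachable sets and find the asymptotics of the minimum time. The control is described in Section~\ref{sec:control}, and the motion under it is constructed in Section~\ref{sec:existence}. Section~\ref{sec:optimality} proves asymptotic optimality. Section~\ref{sec:features} contains the negative results, one of which is proved in the Appendix. Section~\ref{sec:conclusion} lists what remains open.

\section{Conservative systems}\label{sec:systems}

Let $X$ and $U$ be real separable Hilbert spaces with norms $\|\cdot\|$ and $|\cdot|$. Let $S_t=e^{tA}$ be a strongly continuous orthogonal group on $X$. We assume throughout that the complexification of $X$ has an orthonormal basis of eigenvectors of $A$.

A \emph{conservative system} is a linear map that assigns to an initial state $\F_0\in X$ and a control $u\in L_{2,\rm loc}([0,\infty);U)$ a continuous trajectory $\F(t)\in X$ with $\F(0)=\F_0$, and an output $v\in L_{2,\rm loc}([0,\infty);U)$. It should have three properties.
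\begin{enumerate}
\item[(C1)] On $[0,T]$ the pair $(\F,v)$ depends only on $\F_0$ and $u|_{[0,T]}$. For $s\ge0$ the pair $(\F(s+\cdot),v(s+\cdot))$ corresponds to $(\F(s),u(s+\cdot))$. If $u=0$, then $\F(t)=S_t\F_0$.
\item[(C2)] $\|v\|_{L_2(0,1)}\le C\left(\|\F_0\|+\|u\|_{L_2(0,1)}\right)$.
\item[(C3)] $\frac12\|\F(T)\|^2=\frac12\|\F_0\|^2+\int_0^T\langle u,v\rangle\,dt$ for all $T\ge0$.
\end{enumerate}
This is a well-posed impedance energy-preserving system in the terminology of~\cite{St}. By iteration, $\F(T)$ and $v|_{[0,T]}$ depend continuously on $(\F_0,u)\in X\times L_2(0,T;U)$. We write $y_\xi$ for the output of the free motion from $\xi$. Formally, $y_\xi(t)=B^*S_t\xi$.

Fix a nonempty bounded closed convex set $K=-K\subset U$. A control is \emph{admissible} if its values lie in $K$. Put
\[
 \sigma(v)=\sup_{u\in K}\langle u,v\rangle,\qquad
 \Sign v=\{u\in K:\langle u,v\rangle=\sigma(v)\}.
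\]
Then $\sigma$ is a continuous seminorm. If $K=[-1,1]$, then $\sigma(v)=|v|$ and $\Sign$ is the multivalued sign. Some of our results need the following condition.
\begin{enumerate}
\item[(O)] The set $K$ is a neighborhood of zero, and the system is exactly observable: for some $T_0$ and $C$ we have $\|\xi\|\le C\|y_\xi\|_{L_2(0,T_0)}$ for all $\xi\in X$.
\end{enumerate}

\subsection{Examples}
In each example $\frac12\|\F\|^2$ is the mechanical energy.

The oscillators $\ddot q_i+\omega_i^2q_i=u$, $|u|\le1$, with $v=\sum\dot q_i$ and finitely many distinct $\omega_i>0$, satisfy (O).

So does the string $m(x)f_{tt}=(k(x)f_x)_x$, $0<x<1$, with positive $C^1$ coefficients on $[0,1]$, the load $-k(0)f_x(0,t)=u\in[-1,1]$, the output $v=f_t(0,t)$, and the other end fixed or free; see~\cite[Chapters 9 and 13]{JZ}. Up to scaling, the closed string of~\cite{FO2} is the case of constant coefficients and a free end.

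Every system~\eqref{system} with bounded $B$ is conservative. This includes a membrane or a plate in a bounded domain, with fixed edge, loaded on an arbitrary patch $\mathcal O$. Here $U=L_2(\mathcal O)$ and $v=f_t|_{\mathcal O}$, and the load may be bounded in norm or pointwise. For a membrane with a bound in norm, (O) holds under the geometric control hypotheses of~\cite{BLR}.

\subsection{Effect of a bounded load}
For any admissible control,
\begin{align}
 \|\F(t)-S_t\F_0\|&\le C\max(\sqrt t,\,t),\label{drift}\\
 \|v-y_{\F_0}\|_{L_2(t,t+1)}&\le C(1+t).\label{drift2}
\end{align}
Indeed, by linearity we may take $\F_0=0$. For $t\le1$ we cut the control off after time $t$, and (C2), (C3) give $\|\F(t)\|^2\le C\|u\|^2_{L_2(0,t)}\le Ct$. For larger $t$ we add the contributions of steps of length at most $1$. Then~\eqref{drift2} follows from (C2) applied at time $t$. Finally, polarization of (C3) gives
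\begin{equation}\label{duality}
 \langle\F(T),S_T\xi\rangle=\langle\F_0,\xi\rangle+\int_0^T\langle u,y_\xi\rangle\,dt .
\end{equation}

\section{The support function of reachable sets}\label{sec:support}

Let $D(T)$ be the set of states that an admissible control can bring to zero at time $T$. It is a continuous linear image of the weakly compact convex set of admissible controls, so it is bounded, closed and convex. By~\eqref{duality} its support function is
\[
 H_T(\xi)=\int_0^T\sigma(y_\xi)\,dt .
\]
We also use the seminorm $P_T(\xi)=\bigl(\frac1T\int_0^T|y_\xi|^2dt\bigr)^{1/2}$. For $T\ge1$ we have
\begin{equation}\label{equi}
 H_T(\xi)/T\le CP_T(\xi)\le C'\|\xi\| .
\end{equation}

Since the spectrum is pure point, the strong closure $G$ of $\{S_t\}$ is a compact abelian group. We recall two standard facts. The time averages of a continuous vector function on $G$ along $S_t$ converge in norm to its Haar integral. Also, $S_t$ returns to each neighborhood of the identity with bounded gaps.

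We have
\begin{equation}\label{window}
 H_T(\xi)=\int_0^TH_1(S_t\xi)\,dt+O(\|\xi\|),
\end{equation}
and a similar formula holds for $TP_T^2$. Hence the limits
\[
 H=\lim_{T\to\infty}H_T/T,\qquad P=\lim_{T\to\infty}P_T
\]
exist and are $G$-invariant seminorms. By~\eqref{equi} the convergence is uniform on compact sets.

As in~\eqref{rho0}, let $\rho(\phi)\in[0,\infty]$ be the least $r$ such that $\langle\phi,\xi\rangle\le rH(\xi)$ for all $\xi$, and $\infty$ if there is no such $r$. The function $\rho$ is $G$-invariant and positive away from zero. If $\phi\ne0$ and $\rho(\phi)<\infty$, then $H(\phi)>0$, and so $P(\phi)>0$. For the closed string, with $g=f_x+f_t\in L_2(\R/2\pi\Z)$ as the state, one has $y_g=g$ and recovers the formula $\rho(g)=2\pi\|g\|_{L_\infty}$ of~\cite{FO2}.

No control can remove almost all the energy in a time substantially less than $\lambda\rho(\phi)$.

\begin{theorem}\label{lower}
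Let $0<r<\rho(\phi)$. There is $c>0$ such that, for all large $\lambda$ and all $\psi$ with $\|\psi-\phi\|\le c$, every admissible trajectory from $\lambda\psi$ satisfies $\|\F(t)\|\ge c\lambda$ for $0\le t\le r\lambda$.
\end{theorem}

\begin{proof}
Choose a unit vector $\xi$ with $3c:=\langle\phi,\xi\rangle-rH(\xi)>0$. By~\eqref{duality},
\[
 \|\F(t)\|\ge\lambda\langle\psi,\xi\rangle-H_{r\lambda}(\xi)\ge(2c-o(1))\lambda .\qedhere
\]
\end{proof}

\section{The limit shape and the minimum time}\label{sec:shape}

For an upper bound we have to replace $H$ by $H_T/T$ in the inequality $\langle\phi,\xi\rangle\le\rho(\phi)H(\xi)$, for all $\xi$ at once. The convergence $H_T/T\to H$ need not be uniform on the unit ball, and we use the following substitute.

\begin{lemma}\label{lsc}
If $\xi_j\to\xi$ weakly and $T_j\to\infty$, then $H(\xi)\le\liminf H_{T_j}(\xi_j)/T_j$.
\end{lemma}

\begin{proof}
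Fix $\gamma>0$, and let $\Pi(\zeta)$ be the point of $D(1)$ nearest to $\zeta/\gamma$. The map $\Pi$ is continuous, and $\langle\zeta/\gamma-\Pi(\zeta),z-\Pi(\zeta)\rangle\le0$ for $z\in D(1)$. Since $D(1)$ is bounded, it follows that
\[
 \langle\Pi(\zeta),\zeta\rangle\ge H_1(\zeta)-C\gamma .
\]
The function $g\mapsto g^{-1}\Pi(g\xi)$ is continuous on $G$. So the time averages of $S_{-t}\Pi(S_t\xi)$ converge in norm to a vector $z_*$, and $\langle z_*,\xi\rangle\ge H(\xi)-C\gamma$. Now average the inequality $H_1(S_t\xi_j)\ge\langle S_{-t}\Pi(S_t\xi),\xi_j\rangle$ over $[0,T_j]$. The sequence $\xi_j$ is bounded, so~\eqref{window} gives $\liminf H_{T_j}(\xi_j)/T_j\ge\langle z_*,\xi\rangle$. It remains to let $\gamma\to0$.
\end{proof}

Suppose for a moment that (O) holds. Put $\ell=T_0+1$ and $M_h=\frac1h\int_0^hS_s\,ds$ for $0<h\le1$. The output $y_{M_h\xi}(t)$ is the mean of $y_\xi$ over $[t,t+h]$. As a map into $L_2(0,T_0)$, this averaging has norm at most $h^{-1/2}$ on $L_1(0,\ell)$ and at most $1$ on $L_2(0,\ell)$. Hence, for any $v\in L_2(0,\ell;U)$,
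\begin{equation}\label{obs1}
 \|M_h\xi\|\le C\Bigl(h^{-1/2}\int_0^\ell\sigma(v)\,dt+\|y_\xi-v\|_{L_2(0,\ell)}\Bigr).
\end{equation}
We apply this to the states $S_{k\ell}\xi$, with $v$ their free outputs, and sum over $0\le k<\lfloor T/\ell\rfloor$. This gives
\begin{equation}\label{obs2}
 \|M_h\xi\|\le Ch^{-1/2}H_T(\xi)/T,\qquad T\ge\ell .
\end{equation}
Since $M_{2h}=\frac12(1+S_h)M_h$, we have $\xi-M_h\xi=\frac12\sum_{j\ge1}(1-S_{h_j})M_{h_j}\xi$, where $h_j=2^{-j}h$. If $\psi\in\Dom A$, then $\|\psi-S_{-h_j}\psi\|\le h_j\|A\psi\|$. Therefore
\begin{equation}\label{obs3}
 |\langle\psi,\xi-M_h\xi\rangle|\le Ch^{1/2}\|A\psi\|\,H_T(\xi)/T,\qquad T\ge\ell .
\end{equation}
Taking $h=1$, we see that $\rho(\psi)\le C(\|\psi\|+\|A\psi\|)$ under (O).

\begin{theorem}\label{shape}
Let $Z\subset X$ be compact, let $\rho\le r<\infty$ on $Z$, and let $\eta>0$. If $T$ is large enough, then for all $\psi\in Z$ and $\xi\in X$
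\begin{equation}\label{keya}
 \langle\psi,\xi\rangle\le rH_T(\xi)/T+\eta\|\xi\| .
\end{equation}
If in addition {\rm(O)} holds, $Z\subset\Dom A$ and $\sup_Z\|A\psi\|<\infty$, then for large enough $T$ and the same $\psi,\xi$
\begin{equation}\label{keyb}
 \langle\psi,\xi\rangle\le(r+\eta)H_T(\xi)/T .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that~\eqref{keya} fails for some $T_j\to\infty$, $\psi_j\in Z$ and unit vectors $\xi_j$. We may assume that $\psi_j\to\psi\in Z$ and that $\xi_j\to\xi$ weakly. Lemma~\ref{lsc} gives $\langle\psi,\xi\rangle\ge rH(\xi)+\eta$, which contradicts $\rho(\psi)\le r$.

To prove~\eqref{keyb}, apply~\eqref{keya} to $M_h\xi$, with time $T-1$ and with some $\eta'$ in place of $\eta$. By convexity, $H_{T-1}(M_h\xi)\le H_T(\xi)$. Together with~\eqref{obs2} and~\eqref{obs3} this gives
\[
 \langle\psi,\xi\rangle\le\Bigl(\frac{rT}{T-1}+C\eta'h^{-1/2}+Ch^{1/2}\Bigr)\frac{H_T(\xi)}T .
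\]
We choose first $h$ small, then $\eta'$ small, and then $T$ large.
\end{proof}

Let $T_{\min}(\F_0)$ be the infimum of the times in which $\F_0$ can be brought to zero. Let $T_R(\F_0)\le T_{\min}(\F_0)$ be the same infimum for the target $\{\|\F\|\le R\}$.

\begin{corollary}\label{mintime}
Assume {\rm(O)}, and let $0\ne\phi\in\Dom A$. For every $R\ge0$, both $T_R(\lambda\phi)/\lambda$ and $T_{\min}(\lambda\phi)/\lambda$ tend to $\rho(\phi)\in(0,\infty)$ as $\lambda\to\infty$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{lower}. By~\eqref{keyb}, $\lambda\phi\in D((\rho(\phi)+\eta)\lambda)$ for large $\lambda$.
\end{proof}

\section{Dry friction against a bow}\label{sec:control}

Fix $\eps\in[0,1)$. The law $\Bow_\eps$ has three stages.

\medskip\noindent
\emph{Stage I: listening.} Apply $u=0$. For $\tau\ge1$ form the quantities
\[
 a=\Bigl(\frac1\tau\int_0^\tau|v(t)|^2dt\Bigr)^{1/2},\quad
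 b=\Bigl(\frac1\tau\int_0^\tau|v(t+\tau)-v(t)|^2dt\Bigr)^{1/2},\quad
 \theta=\Bigl(\frac\tau a\Bigr)^{1/3}.
\]
They are known at time $2\tau$. The stage ends at time $2\tau$, where $\tau\ge1$ is the least number such that
\begin{equation}\label{test}
 \sqrt a\le\tau\le a,\qquad \theta\ge\eps,\qquad b\le\theta^{12}a .
\end{equation}
These conditions define a closed set of $\tau$. If the set is empty, the stage never ends. From now on $\tau,a,b,\theta$ denote the selected values, and $n=\lceil\theta^{-2}\rceil$.

\medskip\noindent
\emph{Stage II: bowing.} Put $s_2=1$. On the loop $I_k=[k\tau,(k+1)\tau]$, $k=2,3,\dots$, apply
\begin{equation}\label{bow}
 u(t)\in-\Sign\bigl(v(t)-w(t)\bigr),\qquad w(t)=s_k\,v(t-k\tau).
\end{equation}
Thus the velocity $w$ of the bow is the record $v|_{[0,\tau]}$ played at volume $s_k$. The heat produced during the loop is
\[
 Q_k=\int_{I_k}\sigma(v-w)\,dt .
\]
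We call the loop \emph{cool} if $Q_k\le\theta a\tau$, and \emph{hot} otherwise. Put
\[
 s_{k+1}=s_k-1/n\ \text{ after a cool loop},\qquad s_{k+1}=s_k\ \text{ after a hot loop}.
\]
The stage ends at time $N\tau$, where $N$ is the first index with $s_N=0$. If there is none, $N=\infty$.

\medskip\noindent
\emph{Stage III: ordinary dry friction.} For $t\ge N\tau$ apply $u\in-\Sign v$.

\medskip
The exponents are chosen for the convenience of the proofs, and we have not tried to optimize them.

\section{Existence of the motion}\label{sec:existence}

Each loop is a monotone problem, and the usual variational argument applies to it. For homogeneous strings the next statement can also be obtained from explicit formulas~\cite{FO2,CMM}.

\begin{theorem}\label{motion}
For any $\F_0\in X$ and $w\in L_2(0,T;U)$ there is a control such that $u\in-\Sign(v-w)$ almost everywhere on $[0,T]$. The distance between two such trajectories with the same $w$ does not increase. In particular, the trajectory is determined by $\F_0$ and $w$.
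\end{theorem}

\begin{proof}
Write $v=y_{\F_0}+Vu$. The operator $V$ is bounded on $L_2(0,T;U)$, and $\langle Vu,u\rangle\ge0$ by (C3). By the theorem of Lions and Stampacchia~\cite{LS}, a variational inequality with a bounded nonnegative operator is solvable on any nonempty bounded closed convex set. So there is an admissible $u$ such that
\[
 \int_0^T\langle y_{\F_0}+Vu-w,\,u'-u\rangle\,dt\ge0
\]
for all admissible $u'$. Minimizing over $u'$ gives $\int\langle u,v-w\rangle\,dt\le-\int\sigma(v-w)\,dt$. This forces $u\in-\Sign(v-w)$ almost everywhere.

For two solutions, monotonicity of $\Sign$ gives $\langle u_1-u_2,v_1-v_2\rangle\le0$. It remains to apply (C3) to their difference.
\end{proof}

The case $w=0$ defines the \emph{dry-friction flow} $\Phi_t$. It is a semigroup of contractions of $X$, and $\Phi_t(0)=0$.

Put $g_k=\F(k\tau)-s_k\F_0$. For $0\le t\le\tau$ the function $\F(k\tau+t)-s_kS_t\F_0$ is a trajectory with the control~\eqref{bow}, and its output is $v-w$. Therefore
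\begin{equation}\label{loopflow}
 \F(k\tau+t)=s_kS_t\F_0+\Phi_t(g_k),\qquad
 Q_k=\tfrac12\|g_k\|^2-\tfrac12\|\Phi_\tau(g_k)\|^2 .
\end{equation}
It follows that $\Bow_\eps$ defines a unique trajectory for every system and every initial state.

We next check that for a large state the listening ends soon enough.

\begin{lemma}\label{listen}
Let $\F_0=\lambda\phi$, where $P(\phi)>0$. Then Stage~I ends for all large $\lambda$, and
\[
 \tau\to\infty,\qquad a/\lambda\to P(\phi),\qquad\theta\to\eps\qquad\text{as }\lambda\to\infty .
\]
If $\dim X<\infty$, the same holds for initial states $\lambda_j\phi_j$ with $\lambda_j\to\infty$ and $\phi_j\to\phi$.
\end{lemma}

\begin{proof}
For every candidate $\tau$ we have $a=\lambda P_\tau(\phi)$ and $b=\lambda P_\tau(S_\tau\phi-\phi)$. Fix $\theta_1\in(\eps,1)$ and $\gamma>0$. The times $t$ with $\|S_t\phi-\phi\|\le\gamma$ have bounded gaps, so one of them has the form $\tau'=\theta_1^3\lambda P(\phi)+O(1)$. For this candidate $a/\lambda\to P(\phi)$ and $\theta\to\theta_1$, while $b\le C\gamma\lambda$ by~\eqref{equi}. If $\gamma$ is small, then $\tau'$ satisfies~\eqref{test} for large $\lambda$. So the stage ends, and $\tau\le\tau'$.

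Suppose that $\tau\to\tau_*\in[1,\infty)$ along a sequence $\lambda\to\infty$. By~\eqref{test}, $b\le a\le\tau^2$. Thus $\lambda\|y_\phi\|_{L_2(0,2\tau)}$ is bounded, and $y_\phi=0$ on $(0,2\tau_*)$. Then $a=0$ for large $\lambda$ in the sequence, although $a\ge\tau\ge1$. Hence $\tau\to\infty$, and $a/\lambda\to P(\phi)$. Now $\tau\le\tau'$ gives $\limsup\theta\le\theta_1$. Since $\theta\ge\eps$ and $\theta_1$ is arbitrary, $\theta\to\eps$.

For the states $\lambda_j\phi_j$ the same estimates hold, because $P_T\to P$ uniformly on compact sets. Only the contradiction is obtained differently. In finite dimension $y_\phi$ is analytic, so it cannot vanish on $(0,2\tau_*)$ when $P(\phi)>0$.
\end{proof}

\section{Asymptotic optimality: proof}\label{sec:optimality}

\subsection{Why the heat should be kept constant}
We begin with an informal argument, which is not used in the proofs. Imagine that the record is perfect and that the volume $s(t)$ decreases smoothly. The deviation $e=\F-sS_t\F_0$ then moves under ordinary dry friction and the resonant force $|\dot s|S_t\F_0$. On average the friction produces heat at the rate $H(e)$, so
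\[
 \frac d{dt}\,\frac12\|e\|^2\approx|\dot s|\,\langle S_t\F_0,e\rangle-H(e)\le\bigl(\rho(\F_0)|\dot s|-1\bigr)H(e).
\]
Suppose that $H(e)$ is held at the constant level $\theta a$ until the time $T$ at which $s=0$. Integration gives
\[
 \tfrac12\|\F(T)\|^2\le\theta a\,\bigl(\rho(\F_0)-T\bigr).
\]
The left-hand side is nonnegative, so $T\le\rho(\F_0)$. The right-hand side is $O(\theta\lambda^2)$, so little energy is left. The limit shape appears in the estimate, but the controller never has to find it.

\subsection{Far from the target}

\begin{theorem}\label{bowing}
Let $\F_0=\lambda\phi$, where $\|\phi\|=1$ and $\rho(\phi)<\infty$. Assume that either
\begin{enumerate}
\item[(a)] $\eps>0$ and $r=\rho(\phi)$, or
\item[(b)] $\eps=0$, condition {\rm(O)} holds, $\phi\in\Dom A$, and $r>\rho(\phi)$.
\end{enumerate}
There are $C,\eps_0>0$, depending only on the system, $K$, $\phi$ and $r$, with the following property. If $\eps\le\eps_0$ and $\lambda$ is large enough (depending also on $\eps$), then Stage~II of $\Bow_\eps$ ends, and
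\begin{equation}\label{endII}
 N\tau\le(r+C\theta)\lambda,\qquad\|\F(N\tau)\|^2\le C\theta\lambda^2 .
\end{equation}
\end{theorem}

\begin{proof}
The constants below do not depend on $\eps$ or $\lambda$. By Lemma~\ref{listen} we may assume that $\lambda/C\le a\le C\lambda$ and $\theta\le2\eps_0$. Recall that $\tau=\theta^3a$. Put
\[
 k_*=\lfloor(r+1)\lambda/\tau\rfloor\le C\theta^{-3},\qquad L=\min(N,k_*).
\]
If $\eps_0$ is small, then $L\ge2$. We consider the loops $I_k$ with $2\le k<L$.

\smallskip\noindent
\emph{Step 1: one loop is long enough to see the limit shape.} For large $\lambda$,
\begin{equation}\label{step1}
 \langle S_t\phi,\xi\rangle\le rH_\tau(\xi)/\tau+\theta^2\|\xi\|\qquad\text{for all }t\text{ and }\xi .
\end{equation}
Since $\tau\to\infty$, this follows from Theorem~\ref{shape} for the compact set $Z=G\phi$, on which $\rho=\rho(\phi)$. In case (a) we use~\eqref{keya} with $\eta=\eps^2\le\theta^2$. In case (b) we use~\eqref{keyb} with $\eta=r-\rho(\phi)$. It applies because $G$ commutes with $S_t$, so that $\|A\psi\|=\|A\phi\|$ on $Z$.

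\smallskip\noindent
\emph{Step 2: the record stays in phase.} Let $\dd=S_\tau\F_0-\F_0$, so that $b=P_\tau(\dd)$. We claim that for large $\lambda$
\begin{equation}\label{step2}
 P_\tau(S_t\dd)\le C\theta^{12}\lambda\qquad\text{for all }t .
\end{equation}
In case (b), summing the squared observability inequality over consecutive intervals of length $T_0$ gives
\begin{equation}\label{defect}
 \|\dd\|\le CP_\tau(\dd)\le C\theta^{12}\lambda ,
\end{equation}
and~\eqref{step2} follows from~\eqref{equi}. In case (a) the vectors $S_t\dd/\lambda$ lie in the compact set $G\phi-G\phi$. On this set $P_\tau$ converges uniformly to the invariant seminorm $P$. So $P_\tau(S_t\dd)=b+o(\lambda)$ uniformly in $t$, which suffices because $\theta\ge\eps>0$.

For $t\in I_k$ put $\zeta_k(t)=y_{\F_0}(t)-y_{\F_0}(t-k\tau)$. Since $S_{k\tau}\F_0-\F_0=\sum_{j=0}^{k-1}S_{j\tau}\dd$, we obtain
\begin{equation}\label{nu}
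 \int_{I_k}\sigma(\zeta_k)\,dt\le\sum_{j=0}^{k-1}H_\tau(S_{j\tau}\dd)\le Ck\tau\theta^{12}\lambda\le C\theta^9\lambda\tau=:\nu .
\end{equation}

\smallskip\noindent
\emph{Step 3: the balance for one loop.} On $I_k$ the function $\F(t)-s_kS_t\F_0$ is a trajectory with control $u$ and output
\[
 v-s_ky_{\F_0}=(v-w)-s_k\zeta_k .
\]
Let $e_k$ and $e_k'$ be its values at the beginning and at the end of $I_k$. Thus $e_k=\F(k\tau)-s_kS_{k\tau}\F_0$, and we use this formula for $k=L$ as well. We have $e_2=0$, and $\|e_k\|\le C\lambda$ by~\eqref{drift}. From (C3), \eqref{bow} and~\eqref{nu} we get
\begin{equation}\label{balance}
 \tfrac12\|e_k'\|^2\le\tfrac12\|e_k\|^2-Q_k+\nu .
\end{equation}
From~\eqref{drift}, \eqref{drift2} and~\eqref{nu} we get
\begin{equation}\label{free}
 \|e_k'-S_\tau e_k\|\le C\tau,\qquad H_\tau(e_k)\le Q_k+\nu+C\tau^2 .
\end{equation}

If the loop is hot, then $e_{k+1}=e_k'$, and
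\begin{equation}\label{hot}
 \tfrac12\|e_{k+1}\|^2\le\tfrac12\|e_k\|^2+\nu-\theta a\tau .
\end{equation}
If it is cool, then $e_{k+1}=e_k'+\frac\lambda nS_{(k+1)\tau}\phi$. By~\eqref{free} and~\eqref{step1},
\begin{align*}
 \langle S_{(k+1)\tau}\phi,e_k'\rangle
 &\le\langle S_{k\tau}\phi,e_k\rangle+C\tau\\
 &\le r(\theta a+\nu/\tau+C\tau)+\theta^2\|e_k\|+C\tau
 \le r\theta a+C\theta^2\lambda .
\end{align*}
Since $1/n\le\theta^2$ and $Q_k\ge0$, it follows from~\eqref{balance} that
\begin{equation}\label{cool}
 \tfrac12\|e_{k+1}\|^2\le\tfrac12\|e_k\|^2+\nu+\frac\lambda n\bigl(r\theta a+C\theta^2\lambda\bigr).
\end{equation}

\smallskip\noindent
\emph{Step 4: summation.} At most $n$ of the loops are cool. Let $m$ be the number of hot ones. We add~\eqref{hot} and~\eqref{cool} and use $L\nu\le C\theta^9\lambda^2$. The result is
\[
 \tfrac12\|e_L\|^2+m\,\theta a\tau\le r\lambda\,\theta a+C\theta^2\lambda^2 .
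\]
Therefore $\|e_L\|^2\le C\theta\lambda^2$ and $m\tau\le(r+C\theta)\lambda$. Also $L\le m+n+2$ and $(n+3)\tau\le5\theta^{-2}\tau=5\theta a$. Hence
\[
 (L+1)\tau\le(r+C\theta)\lambda .
\]
If $2C\eps_0\le1$, this gives $L+1\le k_*$. So $L=N$ and $e_L=\F(N\tau)$, which proves~\eqref{endII}.
\end{proof}

In case (a) we have $\theta\to\eps$, and the energy does not increase in Stage~III. This gives the following result for arbitrary systems.

\begin{theorem}\label{general}
Consider any conservative system and a unit vector $\phi$ with $\rho(\phi)<\infty$. There are $C,\eps_0>0$ such that, for $0<\eps\le\eps_0$ and $\lambda\ge\lambda_0(\eps)$, the motion from $\lambda\phi$ under $\Bow_\eps$ satisfies
\[
 \|\F(t)\|^2\le C\eps\lambda^2\qquad\text{for all }t\ge(\rho(\phi)+C\eps)\lambda .
\]
\end{theorem}

\noindent{\bf Remark.} Theorem~\ref{general} does not depend on exact measurements. Suppose that the law is fed with $v+\beta$ in place of $v$, where $\sup_t\|\beta\|_{L_2(t,t+1)}=o(\lambda)$, and that $y_\phi$ is not zero in $L_2(0,2)$. Then the conclusion holds for every resulting motion. Indeed, $a$ and $b$ change by $o(\lambda)$, uniformly in $\tau\ge1$. A bounded sequence of $\tau$ in Lemma~\ref{listen} would force $y_\phi=0$ on $(0,2)$, so that lemma and~\eqref{step2} remain valid. In Step~3 the function $s_k\zeta_k$ acquires the term $\beta(t)-s_k\beta(t-k\tau)$. This adds $o(\lambda\tau)$ to~\eqref{nu}, which is absorbed by $\nu$ because $\theta\ge\eps$.

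\subsection{Near the target}

It remains to pass from a state of norm $o(\lambda)$ to a fixed ball in time $o(\lambda)$. Small energy alone is not enough. For the closed string, for instance, the damping time is governed by the supremum of $f_x+f_t$, so a tall narrow peak takes long to remove. We must show that the bow has not produced such peaks.

Put $\Delta_h(g)=\|S_hg-g\|$ for $0<h\le1$. This is an $S_t$-invariant seminorm.

\begin{lemma}\label{regular}
In case {\rm(b)} of Theorem~\ref{bowing} there is $C_1\ge1$ such that, for large $\lambda$,
\[
 \Delta_h(\F(t))\le C_1\lambda h^{3/4}+1\qquad\text{for all }t\ge N\tau,\ 0<h\le1 .
\]
\end{lemma}

\begin{proof}
Since $\Phi_t$ is a semigroup of contractions, $\|\Phi_h(\Phi_tg)-\Phi_tg\|\le\|\Phi_hg-g\|$. By~\eqref{drift}, $\|\Phi_hg-S_hg\|\le C\sqrt h$ for every $g$. Therefore
\begin{equation}\label{propagate}
 \Delta_h(\Phi_tg)\le\Delta_h(g)+C\sqrt h\qquad\text{for all }t\ge0 .
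\end{equation}
By~\eqref{loopflow},
\[
 g_2=\dd+S_\tau\dd,\qquad g_{k+1}=\Phi_\tau(g_k)+s_k\dd+(s_k-s_{k+1})\F_0 ,
\]
and $\F(t)=\Phi_{t-N\tau}(g_N)$ for $t\ge N\tau$. The nonnegative numbers $s_k-s_{k+1}$ add up to $1$, so~\eqref{propagate} gives
\[
 \Delta_h(\F(t))\le\Delta_h(\F_0)+N\Delta_h(\dd)+CN\sqrt h .
\]
Here $\Delta_h(\F_0)\le\lambda h\|A\phi\|$, and by~\eqref{defect}
\[
 \Delta_h(\dd)\le2\min\bigl(\|\dd\|,\Delta_h(\F_0)\bigr)\le C\lambda\min(\theta^{12},h)\le C\lambda\theta^3h^{3/4}.
\]
By~\eqref{endII} and~\eqref{test}, $N\le C\lambda/\tau\le C\min(\theta^{-3},\sqrt\lambda)$. Thus $N\Delta_h(\dd)\le C\lambda h^{3/4}$, and the last term is at most $C\sqrt{\lambda h}\le1+C^2\lambda h$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let a conservative system satisfy {\rm(O)}. There is a radius $R$, depending only on the system and $K$, with the following property. Let $T_{\rm bow}(\F_0)$ be the time after which the motion under $\Bow_0$ stays in the ball $\{\|\F\|\le R\}$. Then for every unit vector $\phi\in\Dom A$
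\[
 \lim_{\lambda\to\infty}\frac{T_{\rm bow}(\lambda\phi)}\lambda
 =\lim_{\lambda\to\infty}\frac{T_R(\lambda\phi)}\lambda
 =\lim_{\lambda\to\infty}\frac{T_{\min}(\lambda\phi)}\lambda
 =\rho(\phi)\in(0,\infty).
\]
If $\dim X<\infty$, the convergence is uniform in $\phi$.
\end{theorem}

\begin{proof}
We have $T_{\rm bow}\ge T_R$. In view of Corollary~\ref{mintime}, only an upper bound for $T_{\rm bow}$ is needed. Fix $r>\rho(\phi)$, and let $\lambda$ be large. For $t\ge N\tau$ put $g=\F(t)$ and $g'=\F(t+\ell)$. By~\eqref{endII} we have $\|g'\|\le\|g\|\le\lambda$. By (C3),
\[
 Q:=\int_t^{t+\ell}\sigma(v)\,ds=\tfrac12\|g\|^2-\tfrac12\|g'\|^2\le\|g\|\bigl(\|g\|-\|g'\|\bigr).
\]
Inequalities~\eqref{obs1} and~\eqref{drift2} give $\|M_hg\|\le C_2(h^{-1/2}Q+1)$, where $C_2$ depends only on the system and $K$. Also $\|g-M_hg\|\le\sup_{s\le h}\Delta_s(g)$. By Lemma~\ref{regular},
\[
 \|g\|\le C_1\lambda h^{3/4}+(1+C_2)+C_2h^{-1/2}Q .
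\]
Put $R=4(1+C_2)$, and suppose that $\|g\|>R$. Choose $h\le1$ so that $C_1\lambda h^{3/4}=\|g\|/4$. Then $Q\ge h^{1/2}\|g\|/(2C_2)$, and so
\[
 \|g\|-\|g'\|\ge c\,(\|g\|/\lambda)^{2/3}
\]
with $c>0$ independent of $\lambda$ and $t$. By concavity of the cube root,
\[
 \|g\|^{1/3}-\|g'\|^{1/3}\ge\tfrac13c\,\lambda^{-2/3}.
\]
Hence the ball is reached after at most $1+C\lambda^{2/3}\|\F(N\tau)\|^{1/3}$ intervals of length $\ell$. It is never left, since the energy does not increase. By~\eqref{endII},
\[
 T_{\rm bow}(\lambda\phi)\le(r+C\theta^{1/6})\lambda+\ell .
\]
Here $\theta\to0$ by Lemma~\ref{listen}, and $r>\rho(\phi)$ is arbitrary.

If $\dim X<\infty$, then $\rho$ is a norm and the unit sphere is compact. So it suffices to prove the limit relations along sequences $\lambda_j\phi_j$ with $\lambda_j\to\infty$ and unit vectors $\phi_j\to\phi$. Theorem~\ref{lower} and Lemma~\ref{listen} cover such sequences. In Corollary~\ref{mintime} and in Step~1 we apply~\eqref{keyb} to $Z=\{\psi:\|\psi\|=1,\ \rho(\psi)\le r'\}$, where $\rho(\phi)<r'<r$. The remaining constants involve only $r$ and bounds for $a/\lambda_j$, $\lambda_j/a$ and $\|A\phi_j\|$, so they do not depend on $j$.
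\end{proof}

\section{Features of asymptotically optimal controls}\label{sec:features}

Let $\rho(\phi)<\infty$. We call a family of admissible controls for the states $\lambda\phi$ \emph{weakly optimal} if
\[
 \|\F(T_\lambda)\|=o(\lambda)\quad\text{for some }T_\lambda=(\rho(\phi)+o(1))\lambda .
\]
Such a family always exists. By Theorems~\ref{general} and~\ref{lower} we may use $\Bow_\eps$ and let $\eps$ tend to zero slowly enough as $\lambda\to\infty$. The permissible rate depends on the system and on $\phi$.

Let $\mu$ be a finite, nonnegative, purely atomic measure on $[0,\infty)$, with $\mu\{1\}=1$ and no atoms at $5,7,9,\dots$. In the complex space $L_2(\mu)$, regarded as a real one, consider the conservative system
\begin{equation}\label{mu}
 \dot\F(t,\omega)=i\omega\F(t,\omega)+u(t),\qquad v=\operatorname{Re}\int\F\,d\mu,\qquad|u|\le1 .
\end{equation}
Let $\phi$ be the indicator of the point $\omega=1$, so that only one oscillator is excited. With $\hat\mu(t)=\int\cos\omega t\,d\mu(\omega)$ we have
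\begin{gather}
 v(t)=\lambda\cos t+\int_0^t\hat\mu(t-s)u(s)\,ds,\label{io}\\
 \langle\F(t),S_t\phi\rangle=\lambda+\int_0^tu(s)\cos s\,ds.\label{first}
\end{gather}

\subsection{The load has to do positive work}
Put
\[
 q(t)=\cos t+\alpha\cos3t,\qquad\alpha=\frac{\cos(7\pi/18)}{\cos(\pi/6)},\qquad p=\sign q .
\]
Since $q(t)=(1-\alpha+2\alpha\cos2t)\cos t$, the function $p$ equals $1$ on $(0,7\pi/18)$ and $-1$ on $(7\pi/18,\pi/2)$. It is even, and $p(t+\pi)=-p(t)$. So it has only odd cosine harmonics, and for odd $m$ the mean of $p(t)\cos mt$ is
\[
 \frac2{\pi m}\Bigl(2\sin\frac{7\pi m}{18}-\sin\frac{\pi m}2\Bigr).
\]
This vanishes for $m=3$. For $m=1$ it equals $\kappa=\frac2\pi(2\sin\frac{7\pi}{18}-1)$, and $0<\kappa<2/\pi$.

\begin{lemma}\label{third}
If $\mu\{3\}=0$, then $\rho(\phi)=\pi/2$. If $\mu\{3\}>0$, then $\rho(\phi)=1/\kappa$, and every weakly optimal family satisfies
\begin{equation}\label{rigid}
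 \int_0^{T_\lambda}|u+p|\,dt=o(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Each $y_\xi$ is an absolutely convergent trigonometric series whose frequencies are atoms of $\mu$. Let $\mu\{3\}>0$. The mean of $py_\xi$ equals $\kappa\langle\phi,\xi\rangle$ and is at most $H(\xi)$. Equality holds for the vector $\xi$ with $y_\xi=q$, and for this vector $\langle\phi,\xi\rangle=1$. So $\rho(\phi)=1/\kappa$. If $\mu\{3\}=0$, the same argument applies with $\cos t$, $\sign\cos t$ and $2/\pi$ in place of $q$, $p$ and $\kappa$.

For a weakly optimal family in the case $\mu\{3\}>0$, identity~\eqref{duality} gives $\int_0^{T_\lambda}uq\,dt=-\lambda+o(\lambda)$. On the other hand, $\int_0^{T_\lambda}pq\,dt=\kappa T_\lambda+O(1)=\lambda+o(\lambda)$. Since $|u|\le1$, we have $(u+p)q=|u+p|\,|q|$, and the integral of this function is $o(\lambda)$. This implies~\eqref{rigid}, because $q$ is periodic and has finitely many zeros in a period.
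\end{proof}

\begin{corollary}\label{pump}
For the two oscillators $\mu=\delta_1+\delta_3$, every weakly optimal family has $uv>0$ on a fraction $2/9+o(1)$ of $[0,T_\lambda]$. In particular, no law with $uv\le0$, such as ordinary dry friction, is weakly optimal.
\end{corollary}

\begin{proof}
By~\eqref{io} and~\eqref{rigid}, $v(t)=(\lambda-\kappa t)\cos t+o(\lambda)$ uniformly on $[0,T_\lambda]$. So $\sign v=\sign\cos t$ and $\sign u=-p$ outside a set of measure $o(\lambda)$. Finally, $p(t)\cos t<0$ on $2/9$ of each period.
\end{proof}

\subsection{Observability cannot be dropped}
An \emph{output law} for the systems~\eqref{mu} is a rule that assigns to each pair $(\mu,\lambda)$ an admissible control $u_{\mu,\lambda}$, in such a way that for every $T$
\[
 \hat\mu=\hat\mu'\text{ on }[0,T]\quad\Longrightarrow\quad u_{\mu,\lambda}=u_{\mu',\lambda}\text{ on }[0,T].
\]
By~\eqref{io}, any deterministic causal controller that sees only $v$ and determines the control uniquely gives an output law. It may have unlimited memory and may even be told $\lambda$.

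\begin{theorem}\label{impossible}
No output law is weakly optimal for all the systems~\eqref{mu}.
\end{theorem}

The proof is in the Appendix. It uses the fact that an arbitrarily weakly coupled oscillator of frequency $3$ changes the optimal control. In these systems $\phi\in\Dom A$, $\rho(\phi)<\infty$ and $K=[-1,1]$, so exact observability is the only hypothesis of Theorem~\ref{main} that may fail.

\section{Conclusion}\label{sec:conclusion}

Two properties of the closed string survive in every conservative system satisfying (O), for states in the domain of the generator. The limit shape of the reachable sets gives the minimum damping time to leading order, and a friction device at the load reaches a fixed ball in that time without a model. The price of the generality is memory: the device has to store a record of the velocity of length $o(\lambda)$.

We have obtained no rate of convergence in Theorem~\ref{main}. In our proof it depends on how soon the free motion nearly repeats itself and on the speed of convergence in Theorem~\ref{shape}. Also, the systems constructed for Theorem~\ref{impossible} have a dense set of frequencies. We do not know whether a single law is weakly optimal for all systems with discrete spectrum.

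\section*{APPENDIX. Proof of Theorem~\ref{impossible}}

Consider the finite measure
\[
 \mu_*=\sum_{l\ge0}\sum_{m\ge0}2^{-l}(1+m)^{-2}\,\delta_{\pi m2^{-l}} .
\]
It has no atoms at positive integers. Given $T>0$, choose $l$ with $2^l>T+1$, and an even smooth cut-off $\chi$ equal to $1$ on $[-T,T]$ and supported in $[-T-1,T+1]$. For an even smooth function $F$, expand $\chi F$ in a cosine series on $[-2^l,2^l]$. The coefficients define a signed measure $E_T(F)$ on the points $\pi m2^{-l}$. Two integrations by parts show that
\begin{equation}\label{ext}
 \widehat{E_T(F)}=F\text{ on }[0,T],\qquad|E_T(F)|\le C_T\|F\|_{C^2[-T-1,T+1]}\,\mu_* .
\end{equation}

Suppose that some output law is weakly optimal for all $\mu$. Fix $r$ with $\pi/2<r<1/\kappa$, and put $c=(1-\kappa r)/2$. We start from $\mu_0=\delta_1+3\mu_*$ and $t_0=1$, and construct $\mu_j$ and $t_j$ by induction.

First we add an oscillator of frequency $3$ and hide it up to time $t_{j-1}$:
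\[
 \mu_j'=\mu_{j-1}+\beta_j\delta_3-\beta_jE_{t_{j-1}}(\cos3t).
\]
Here $0<\beta_j\le2^{-j}$ is so small that the last term is dominated by $2^{-j}\mu_*$. The law is weakly optimal for $\mu_j'$. By~\eqref{rigid} there is $\lambda_j\ge j$ such that $t_j:=r\lambda_j\ge t_{j-1}$ and
\begin{equation}\label{slow}
 \lambda_j+\int_0^tu_{\mu_j',\lambda_j}(s)\cos s\,ds\ge c\lambda_j\qquad\text{for }0\le t\le t_j .
\end{equation}
Next we detune this oscillator and hide the change up to time $t_j$:
\[
 \mu_j=\mu_j'+\beta_j(\delta_{3+\gamma_j}-\delta_3)+\beta_jE_{t_j}\bigl(\cos3t-\cos(3+\gamma_j)t\bigr).
\]
By~\eqref{ext} we can take $\gamma_j\in(0,1)$ so small that the last term is again dominated by $2^{-j}\mu_*$.

All the terms involving $E$ are together dominated by $2\mu_*$. Hence every $\mu_j'$ and $\mu_j$ is a nonnegative measure of the required kind. The measures $\mu_j$ converge in total variation to such a measure $\mu$, and $\mu\{3\}=0$. By Lemma~\ref{third}, $\rho(\phi)=\pi/2$ for $\mu$.

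By construction $\hat\mu=\hat\mu_j'$ on $[0,t_j]$, so $u_{\mu,\lambda_j}=u_{\mu_j',\lambda_j}$ on this interval. By~\eqref{first} and~\eqref{slow}, the motion of the system $\mu$ from $\lambda_j\phi$ satisfies $\|\F(t)\|\ge c\lambda_j$ for all $t\le r\lambda_j$. Since $r>\pi/2$ and $\lambda_j\to\infty$, the law is not weakly optimal for $\mu$. This contradiction proves the theorem. \qed

\begin{thebibliography}{99}

\bibitem{GO} E.\,V.~Goncharova and A.\,I.~Ovseevich, Comparative analysis of the asymptotic dynamics of reachable sets to linear systems, \emph{J. Comput. Syst. Sci. Int.} {\bf46} (2007), 505--513.

\bibitem{FO1} A.~Fedorov and A.~Ovseevich, Asymptotic control theory for a system of linear oscillators, \emph{Mosc. Math. J.} {\bf16} (2016), 561--598; arXiv:1308.6090.

\bibitem{FO2} A.~Fedorov and A.~Ovseevich, Asymptotic control theory for a closed string, arXiv:1704.08623.

\bibitem{LO} L.~Lokutsievskiy and A.~Ovseevich, Asymptotic control theory for a closed string II, arXiv:2202.09087.

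\bibitem{Ch} F.\,L.~Chernousko, Bounded controls in distributed-parameter systems, \emph{J. Appl. Math. Mech.} {\bf56} (1992), 707--723.

\bibitem{Sl} M.~Slemrod, Feedback stabilization of a linear control system in Hilbert space with an a priori bounded control, \emph{Math. Control Signals Systems} {\bf2} (1989), 265--285.

\bibitem{CMM} Y.~Chitour, S.~Marx, and G.~Mazanti, One-dimensional wave equation with set-valued boundary damping: well-posedness, asymptotic stability, and decay rates, arXiv:2002.06186.

\bibitem{LT} H.~Logemann and S.~Townley, Adaptive control of infinite-dimensional systems without parameter estimation: an overview, \emph{IMA J. Math. Control Inform.} {\bf14} (1997), 175--206.

\bibitem{Ha} A.~Haraux, A sharp lower bound for the stopping time of the string with dry friction, arXiv:2612.22629.

\bibitem{HYON} S.~Hara, Y.~Yamamoto, T.~Omata, and M.~Nakano, Repetitive control system: a new type servo system for periodic exogenous signals, \emph{IEEE Trans. Automat. Control} {\bf33} (1988), 659--668.

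\bibitem{GCK} E.~Garone, S.~Di~Cairano, and I.~Kolmanovsky, Reference and command governors for systems with constraints: a survey on theory and applications, \emph{Automatica} {\bf75} (2017), 306--328.

\bibitem{No} A.\,B.\,J.~Novikoff, On convergence proofs on perceptrons, in \emph{Proc. Sympos. Mathematical Theory of Automata}, Polytechnic Institute of Brooklyn, 1962, 615--622.

\bibitem{HPT} E.~Humbert, Y.~Privat, and E.~Tr\'elat, Observability properties of the homogeneous wave equation on a closed manifold, arXiv:1607.01535.

\bibitem{St} O.\,J.~Staffans, Passive and conservative continuous-time impedance and scattering systems. Part~I: Well-posed systems, \emph{Math. Control Signals Systems} {\bf15} (2002), 291--315.

\bibitem{JZ} B.~Jacob and H.~Zwart, \emph{Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces}, Birkh\"auser, Basel, 2012.

\bibitem{BLR} C.~Bardos, G.~Lebeau, and J.~Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} {\bf30} (1992), 1024--1065.

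\bibitem{LS} J.-L.~Lions and G.~Stampacchia, Variational inequalities, \emph{Comm. Pure Appl. Math.} {\bf20} (1967), 493--519.

\end{thebibliography}

\end{document}
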